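\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathbf 0}
\newcommand{\defs}{\mathcal D}
\newcommand{\cond}[3]{\m{if}\,#1\,\m{then}\,#2\,\m{else}\,#3}
\newcommand{\start}[2]{#1\;\m{start}\;#2}
\newcommand{\astart}[2]{\m{start}\;#1\triangleright#2}
\newcommand{\tell}[3]{#1\!:#2\leftrightarrow#3}
\newcommand{\call}[2]{#1\langle#2\rangle}
\newcommand{\epp}[1]{\llbracket#1\rrbracket}
\newcommand{\raw}[1]{\lfloor#1\rfloor}
\newcommand{\sq}{\mathbin{\fatsemi}}
\newcommand{\smallpar}[1]{\smallskip\noindent\textbf{\textit{#1.}}}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the EPP Theorem for Procedural Choreographies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Choreographic programming rests on the EPP Theorem: the processes compiled from
a choreography do exactly what it prescribes. Proofs of this theorem are long,
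largely because compilation uses a partial merging operator that must be tracked
through every reordering and every reduction.

We give a short proof for the Procedural Choreographies of Cruz-Filipe and
Montesi, which have general recursion, parameterised procedures, process
spawning and name mobility. We read choreographies and processes as finite sets
of words. Merging only adds words, reordering preserves them, and a reduction
removes their first letters. Inclusion of these sets, up to unfolding, then
yields a bisimulation. We obtain soundness as originally stated, and
completeness with one correction, which we show to be necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A choreography describes the interactions of a concurrent system in a single
program, and EndPoint Projection (EPP) compiles it to one program for each
process~\cite{CHY12,M13}. The method is justified by the EPP Theorem, which says
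that the compiled network matches every step of the choreography
(\emph{completeness}) and takes no other step (\emph{soundness}).

Cruz-Filipe and Montesi state this theorem for Procedural Choreographies
(PC)~\cite[Theorem~5]{CM16}. They sketch two cases of completeness and refer
to~\cite{M13} for the structure of the argument. Written out, such arguments are
long even for languages with a fixed set of processes~\cite{CMP23,QPM26}. The
main obstacle is the conditional. A process that does not evaluate the guard
runs the \emph{merge} of its programs for the two sides. Since merging is
partial, one has to show that it stays defined as the choreography evolves, and
describe how its result changes.

The simplest proof that we know is due to Acclavio, Manara, Montesi and
Qin~\cite{AMMQ26}, for a language with parameterless tail recursion and neither
spawning nor name mobility. It reasons about one process at a time, using a
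second operational semantics for choreographies and a new behavioural preorder.
We also reason about one process at a time, but we replace both devices with
sets of words and their inclusion. The resulting argument covers the whole of
PC.

\begin{example}\label{ex:intro}
Consider the choreography
\[
\cond{p.e}{(q.1\to r.f;\ p\to q[l])}{(q.1\to r.f;\ p\to q[l'];\ q.2\to p.f)}\,.
\]
Listing the actions of $q$ along each branch gives two words, $(r!1)(p\&l)$ and
$(r!1)(p\&l')(p!2)$. For $r$ we get the single word $(q?f)$. The program compiled
for $q$ is $r!1;\,p\&\{l:\nil,\ l':p!2\}$, and it has the same two words. When $p$
evaluates the guard, the choreography loses one of them and the program of $q$
keeps both, so inclusion is preserved. The network can also start with the
communication from $q$ to $r$. Inclusion forces all words of $q$ and $r$ to begin
with this communication, and this is what lets us move it out of the
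conditional.
\end{example}

\subsection{Contributions}

\smallpar{A short proof}
We show that inclusion of words, up to unfolding of procedures, gives a
bisimulation (\S~\ref{sec:words}, Theorem~\ref{thm:bisim}). This uses a single
fact about merging, namely that it loses no words. We need no algebraic laws for
merging, no preservation of projectability, and no subject reduction.

\smallpar{The EPP Theorem}
We derive the theorem of~\cite{CM16} for the full synchronous language, under
its original hypotheses (Theorem~\ref{thm:epp}), together with deadlock-freedom
(Corollary~\ref{cor:df}). Completeness is false as printed, because a reduct of a
projectable choreography need not be projectable (Example~\ref{ex:false}). It
holds once the reduct is replaced by an equivalent one.
Remarks~\ref{rem:pc} and~\ref{rem:pp} record how we read the definitions
of~\cite{CM16} where they are incomplete.

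\section{Procedural Choreographies (PC)}\label{sec:pc}

We recall the language from~\cite{CM16}.

\smallpar{Syntax}
Choreographies $C$, statements $S$ and actions $\eta$ are given by
\begin{align*}
C&::=\nil\mid S;C
\qquad\qquad
S::=\eta\mid\call X{\tilde p}\mid\cond{p.e}{C_1}{C_2}\\
\eta&::=p.e\to q.f\mid p\to q[l]\mid\start p{q^T}\mid\tell pqr
\end{align*}
The four actions communicate a value, select a label, start a process, and
introduce $q$ and $r$ to each other. A start binds $q$ in its continuation. We fix
a set $\defs$ of definitions $X(\tilde q)=C_X$, where $\tilde q$ lists the free
names of $C_X$ and no $C_X$ begins with a call. We write $\m{pn}(S)$ for the names
in $S$, and $\sq$ for the concatenation of lists of statements.

A \emph{head} $H$ is an action or a test $p.e$. Its \emph{leader} is $p$, and its
\emph{participants} are its names other than a started one. A \emph{branch} of a
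term is a path that takes one side of each conditional and then follows the
continuation. Bound names are kept distinct from free names, and from each other
along every branch.

\smallpar{Semantics}
A configuration $G,C,\sigma$ has a state $\sigma$, mapping names to values, and an
undirected graph $G$. The vertices of $G$ are the processes created so far. They
include the free names of $C$ and no bound name. We write $G[p]$ for the set
consisting of $p$ and its neighbours. The graph \emph{enables} $\eta$ if it
connects the leader to the other participants. The \emph{basic steps} are
\begin{align*}
G,\ \eta;C,\ \sigma&\ \to\ G_\eta,\ C,\ \sigma_\eta&&\text{if $G$ enables $\eta$}\\
G,\ (\cond{p.e}{C_1}{C_2});C,\ \sigma&\ \to\ G,\ C_i\sq C,\ \sigma
\end{align*}
Here $i=1$ if $e[\sigma(p)/{*}]$ evaluates to $\m{true}$, and $i=2$ otherwise. A
communication stores $f[\sigma(q)/{*}](e[\sigma(p)/{*}])$ at $q$, and is blocked if
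this has no value. A start adds the edge $pq$ and stores $\bot_T$ at $q$. An
introduction adds the edge $qr$. Nothing else changes.

Let $\equiv$ be the congruence generated by renaming of bound names and by the
following rules, where $\m{pn}(S)\cap\m{pn}(S')=\emptyset$ in (Swap),
$p\notin\m{pn}(S)$ in (Lift), and $p\neq q$ in (Cross).
\begin{gather*}
S;S';C\ \equiv\ S';S;C\tag{Swap}\\
\cond{p.e}{(S;C_1)}{(S;C_2)}\ \equiv\ S;\cond{p.e}{C_1}{C_2}\tag{Lift}\\
\begin{aligned}
&\cond{p.e}{(\cond{q.e'}{C_1}{C_2})}{(\cond{q.e'}{C_3}{C_4})}\\
\equiv\ &\cond{q.e'}{(\cond{p.e}{C_1}{C_3})}{(\cond{p.e}{C_2}{C_4})}
\end{aligned}\tag{Cross}\\
(\cond{p.e}{C_1}{C_2});C\ \equiv\ \cond{p.e}{(C_1\sq C)}{(C_2\sq C)}\tag{Push}
\end{gather*}
The precongruence $\preceq$ is generated by $\equiv$ and by \emph{unfolding},
$\call X{\tilde p};C\preceq C_X[\tilde p/\tilde q]\sq C$. A \emph{reduction} is a
basic step preceded and followed by $\preceq$, and its head is that of the basic
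step. By (Push), every choreography is congruent to a \emph{flat} one, in which
all conditionals have continuation $\nil$.

\smallpar{Typing}
The EPP Theorem depends only on the part of the type system that tracks
connections. Erasing data types from a derivation of
$\Gamma;G\vdash C\triangleright G'$ in~\cite{CM16} leaves a derivation by these
rules.
\begin{gather*}
\frac{}{G\vdash\nil\triangleright G}
\qquad
\frac{G\vdash C_1\triangleright G_1\quad G\vdash C_2\triangleright G_2\quad
      G_1\cap G_2\vdash C\triangleright G'}
     {G\vdash(\cond{p.e}{C_1}{C_2});C\triangleright G'}\\[1ex]
\frac{G\text{ enables }\eta\quad G_\eta\vdash C\triangleright G'}
     {G\vdash\eta;C\triangleright G'}
\qquad
\frac{G_X[\tilde p/\tilde q]\subseteq G\quad
      G\cup G'_X[\tilde p/\tilde q]\vdash C\triangleright G'}
     {G\vdash\call X{\tilde p};C\triangleright G'}
\end{gather*}
The context $\Gamma$ supplies graphs $G_X$ and $G'_X$ on the parameters of each
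$X$. (A caller has no use for edges at names bound in $C_X$.) The hypothesis
$\Gamma\vdash\defs$ gives $G_X\vdash C_X\triangleright G''_X$ for some
$G''_X\supseteq G'_X$.

\begin{remark}[Conventions for PC]\label{rem:pc}
The names in an action, and the arguments of a call, are pairwise distinct, since
otherwise the clauses of projection overlap. We identify the runtime term
$\nil;C$ of~\cite{CM16} with $C$. Rule (Push) is the iterated form of the rules
Cond-Eta and Cond-I given there, and moves a start together with its scope.
\end{remark}

\section{Process Implementations and Their Correctness}\label{sec:epp}

\subsection{Procedural Processes (PP)}

\smallpar{Syntax}
Behaviours are lists $B::=\nil\mid A;B$ of statements
\begin{align*}
A::={}&q!e\mid p?f\mid q\oplus l\mid q!!r\mid p?r\mid\call X{\tilde p}\\
{}\mid{}&p\&\{l_i:B_i\}_{i\in I}\mid\cond e{B_1}{B_2}\mid\astart{q^T}B
\end{align*}
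We call $p\&\{l_i:B_i\}_{i\in I}$ an \emph{offer}, and require $I\neq\emptyset$. A
network $N$ is a parallel composition of processes $p\triangleright_vB$ with
distinct names, where $v$ is the stored value. We write $N(p)$ for the behaviour
of $p$. Terminated processes are disregarded, and $N(p)=\nil$ if $p$ is absent.

\smallpar{Semantics}
The basic steps are the following. They leave other processes, and values that
are not shown, unchanged.
{\small
\begin{align*}
p\triangleright_v q!e;B_1\mid q\triangleright_w p?f;B_2
 &\ \to\ p\triangleright_v B_1\mid q\triangleright_{f[w/*](e[v/*])}B_2\\
p\triangleright q\oplus l_j;B\mid q\triangleright p\&\{l_i:B_i\}_{i\in I};B'
 &\ \to\ p\triangleright B\mid q\triangleright B_j\sq B'\qquad(j\in I)\\
p\triangleright q!!r;B_1\mid q\triangleright p?r;B_2\mid r\triangleright p?q;B_3
 &\ \to\ p\triangleright B_1\mid q\triangleright B_2\mid r\triangleright B_3\\
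p\triangleright(\astart{q^T}{B_2});B_1
 &\ \to\ p\triangleright B_1\mid q\triangleright_{\bot_T}B_2\\
p\triangleright_v(\cond e{B_1}{B_2});B
 &\ \to\ p\triangleright_v B_i\sq B
\end{align*}}%
A started name must never have been used for a process, and the side $i$ of a
conditional is chosen as in PC. Each rule performs an evident head $H$. A network
is \emph{ready} for $H$ if it contains the left-hand side of that rule. Reductions
are again basic steps up to $\preceq$, which now consists of unfolding and
$\alpha$-conversion.

As in~\cite{CM16}, names are received by $\alpha$-conversion, so we must say which
names can be converted. A process \emph{knows} the names in $G[p]$ at first, and
later those that it starts or receives. A new process knows itself and its
parent. These sets are the neighbourhoods of a graph that evolves as in PC, which
we call the \emph{graph of the network}. No rule tests it. The names that a
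process does not know are its \emph{placeholders}, and $\alpha$-conversion is any
change of names that acts on each branch as a permutation of the placeholders.
(A branch of a behaviour also takes one label of each offer, and follows the
parent or the child at each start.) In a procedure body, the placeholders are the
names other than parameters. Unfolding replaces them by new names and replaces
all occurrences of the parameters by the arguments.

\subsection{EndPoint Projection (EPP)}

\smallpar{Behaviour Projection}
We split projection into two stages. The first is total, and uses a formal sum
$B_1+B_2$ as an extra statement. The \emph{raw projection} $\raw C_r$ is defined
by $\raw\nil_r=\nil$ and
{\small
\begin{align*}
\raw{p.e\to q.f;C}_p&=q!e;\raw C_p &
\raw{p.e\to q.f;C}_q&=p?f;\raw C_q\\
\raw{p\to q[l];C}_p&=q\oplus l;\raw C_p &
\raw{p\to q[l];C}_q&=p\&\{l:\raw C_q\}\\
\raw{\tell pqr;C}_p&=q!!r;\raw C_p &
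\raw{\tell pqr;C}_q&=p?r;\raw C_q\\
\raw{\call X{\tilde p};C}_{p_i}&=\call{X_i}{\tilde p};\raw C_{p_i} &
\raw{\tell pqr;C}_r&=p?q;\raw C_r
\end{align*}
\begin{align*}
\raw{\start p{q^T};C}_p&=(\astart{q^T}{\raw C_q});\raw C_p\\
\raw{(\cond{p.e}{C_1}{C_2});C}_p&=(\cond e{\raw{C_1}_p}{\raw{C_2}_p});\raw C_p\\
\raw{(\cond{p.e}{C_1}{C_2});C}_r&=(\raw{C_1}_r+\raw{C_2}_r);\raw C_r\qquad(r\neq p)
\end{align*}}%
with $\raw{S;C}_r=\raw C_r$ in all other cases.

The second stage obtains the \emph{projection} $\epp C_r$ from $\raw C_r$, taken up
to $\alpha$-conversion. It replaces each $(B_1+B_2);B$ with $(B_1\sqcup B_2)\sq B$,
innermost first. \emph{Merging} is the partial operation with
$\nil\sqcup\nil=\nil$ and $(A;B)\sqcup(A';B')=(A\sqcup A');(B\sqcup B')$. Statements
$A$ and $A'$ must agree except in their sub-behaviours, which are merged
componentwise. Two offers may also differ in their labels, and a label found in
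only one of them is kept with its behaviour.

The network $\epp{C,\sigma}$ consists of the processes
$p\triangleright_{\sigma(p)}\epp C_p$ for $p$ free in $C$, and has the same graph as
the configuration. All networks below use the definitions
$X_i(\tilde q)=\epp{C_X}_{q_i}$. The pair $\langle\defs,C\rangle$ is
\emph{projectable} if all these behaviours are defined.

\begin{remark}[Conventions for PP]\label{rem:pp}
We have made explicit that offers and conditionals pass on their continuations,
that a child's code also receives its fresh name, and that only free names are
projected to running processes. Placeholders are needed because scopes extend
through $\sq$. With $Y(p,q,r)=\tell pqr$, the choreography
$\start p{r^T};\call Y{p,q,r};q.1\to r.f$ is typable from the edge $pq$. Its
projection at $q$ is $\call{Y_2}{p,q,r};r!1$, where $Y_2(p,q,r)=p?r$. Here $r$ is
under no binder, yet it must be determined by the receive inside $Y_2$. For the
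same reason, a received parameter cannot be renamed inside a body.
\end{remark}

\smallpar{Properties}
Pruning is described only informally in~\cite{CM16}, and we define it as follows.
A \emph{pruning} of a behaviour is obtained by moving continuations into
conditionals and offers, $\alpha$-converting, and deleting some labels from
offers. We write $N'\prec N$, or $N\succ N'$, if $N'$ results from pruning the
behaviours of some $N_1$ with $N\preceq N_1$. The equivalence $\simeq$ below, defined
in \S~\ref{sec:words}, contains $\preceq$. It says that every process has the same
words in both choreographies, up to unfolding.

\begin{theorem}[EPP Theorem]\label{thm:epp}
Let $\langle\defs,C\rangle$ be projectable, with $\Gamma\vdash\defs$ and
$\Gamma;G\vdash C\triangleright G^\ast$. For every $\sigma$:
\begin{itemize}
\item (Completeness) if $G,C,\sigma\to G',C',\sigma'$, then
  $\epp{C,\sigma}\to N\succ\epp{C'',\sigma'}$ for some $N$ and some $C''\simeq C'$;
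\item (Soundness) if $\epp{C,\sigma}\to N$, then $G,C,\sigma\to G',C',\sigma'$ for
  some $G'$, $C'$ and $\sigma'$ with $\epp{C',\sigma'}\prec N$.
\end{itemize}
In both cases, $N$ and the pruned network are strongly bisimilar to
$G',C',\sigma'$.
\end{theorem}

\begin{corollary}[Deadlock-freedom]\label{cor:df}
Under the same hypotheses, let $\sigma$ respect the types in $\Gamma$. If
$\epp{C,\sigma}\to^*N$, then $N\preceq\nil$ or $N$ can reduce.
\end{corollary}

All proofs are in Appendix~\ref{app}. The next example shows that completeness
cannot be stated with $C''=C'$, as it is in~\cite{CM16}.

\begin{example}\label{ex:false}
Let $X(q,r)=q.1\to r.f$. The projectable choreography
\[s.1\to p.f;\ \cond{p.e}{\call X{q,r}}{\call X{q,r}}\]
is typable in the complete graph. It reduces to
$\cond{p.e}{(q.1\to r.f)}{\call X{q,r}}$, because a reduction may end by unfolding
one call. Projecting this at $q$ would merge $r!1$ with $\call{X_1}{q,r}$, which is
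undefined. Merging cannot unfold the call, as $\epp{C,\sigma}$ does not depend on
$\defs$~\cite[Definition~1]{CM16}.

Assuming that $C'$ is projectable does not help. Let $T_l$ be a conditional at $q$
with $s\to q[l]$ on both sides, and let
$C'=\cond{s.e}{(T_a;s\to q[c])}{(T_b;s\to q[d])}$. Then $\epp{C'}_q$ accepts $a$
followed by $d$, whereas the projection of the flat form $D$ of $C'$ does not. Yet
$s.1\to q.f;D$ reduces to $C'$.
\end{example}

\section{Behaviours as Sets of Words}\label{sec:words}

From now on, $\defs$ is projectable and $\Gamma\vdash\defs$.

\smallpar{Words}
The \emph{action letters} are $q!e$, $p?f$, $q\oplus l$, $q!!r$, $p?r$, $p\&l$,
$e{:}1$, $e{:}2$, $\m{new}\,q^T$ and $\m{child}\,q^T$. A \emph{word} is a finite
sequence of action letters and calls. After $\m{child}\,q^T$, a word describes the
new process, which does not run its parent's continuation. We therefore set
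$u\sq v=u$ if $u$ contains a $\m{child}$ letter, and $u\sq v=uv$ otherwise. This
product is associative, and we extend it to sets. A behaviour, possibly with
sums, has a finite nonempty set of words, one for each branch:
{\small
\begin{align*}
W(\nil)&=\{\varepsilon\} &
W(p\&\{l_i:B_i\}_{i\in I})&=\textstyle\bigcup_i\,(p\&l_i)\,W(B_i)\\
W(A;B)&=W(A)\sq W(B) &
W(\cond e{B_1}{B_2})&=(e{:}1)\,W(B_1)\cup(e{:}2)\,W(B_2)\\
W(B_1+B_2)&=W(B_1)\cup W(B_2) &
W(\astart{q^T}B)&=\{\m{new}\,q^T\}\cup(\m{child}\,q^T)\,W(B)
\end{align*}}%
For all other statements, including calls, $W(A)=\{A\}$. The \emph{words of $C$ at
$p$} are $W_p(C)=W(\raw C_p)$. They exist whether or not $C$ is projectable. We
compare words at $p$ up to permutations of the names outside $G[p]$, so
$\alpha$-conversion does not change them.

If $B$ begins with a statement other than a call or a sum, we say that $B$
\emph{emits} the first letters of its words. For such a letter $a$, let $B/a$ be
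the behaviour that the basic step leaves after $a$; for $a=\m{child}\,q^T$, it is
the behaviour of the child. The definition of $W$ gives, without any renaming,
\begin{equation}\label{eq:head}
W(B)=\textstyle\bigcup_{a\text{ emitted by }B}\ a\,W(B/a)\,.
\end{equation}

\smallpar{Unfolding}
To \emph{unfold} a call in a word $u\,\call{X_i}{\tilde p}\,v$ is to replace the word
by $u\,(w\sq v)$, for some $w\in W_{p_i}(C_X[\tilde p/\tilde q])$. The names bound in
$C_X$ are chosen new. For a set of words $L$, let $L^*$ be its closure under
unfolding. Let $UL$ be the set of words obtained from a word of $L$ by unfolding
each of its calls once. On terms and networks, $U$ likewise unfolds every call
once.

\begin{definition}
We write $L\sqsubseteq M$ if $U^nL\subseteq M^*$ for some $n$, and hence for all
larger $n$. We write $C\simeq C'$ if
$W_p(C)\sqsubseteq W_p(C')\sqsubseteq W_p(C)$ for every vertex $p$ of~$G$.
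\end{definition}

\smallpar{Connections}
Typing also becomes a property of words. The letters $p?r$, $\m{new}\,r^T$ and
$\m{child}\,r^T$ \emph{introduce} $r$. Every other name in an action letter is
\emph{addressed} by it. Let $K$ be a set of names containing $p$. A word is
\emph{safe} for $(p,K)$ if it is empty, or begins with a call, or has the form $aw$
where $a$ addresses only names in $K$ and $w$ is safe for
\begin{itemize}
\item $(q,\{p,q\})$, if $a=\m{child}\,q^T$;
\item $(p,K)$ with any name introduced by $a$ added to $K$, otherwise.
\end{itemize}
Safety is preserved by enlarging $K$ and by permuting the names outside $K$.

\begin{definition}[Implementation]
A network $N$ \emph{implements} $G,C,\sigma$ if it has graph $G$, its processes
store the values given by $\sigma$, and for every vertex $p$
\[W_p(C)\sqsubseteq W(N(p))\quad\text{and}\quad
  \text{all words of $W_p(C)^*$ are safe for $(p,G[p])$.}\]
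\end{definition}

\begin{theorem}[Bisimulation]\label{thm:bisim}
Under the hypotheses of Theorem~\ref{thm:epp}, $\epp{C,\sigma}$ implements
$G,C,\sigma$. Whenever a network implements a configuration, each reduction of
one is matched by a reduction of the other with the same head, and the resulting
network implements the resulting configuration.
\end{theorem}

The relation is preserved by $\preceq$ on both sides, so only basic steps matter.
To match such a step, we unfold the network or we reorder the choreography, as in
Example~\ref{ex:intro}. Both sides then lose the same first letters.

\section{Discussion and Related Work}\label{sec:related}

\smallpar{Proofs of the EPP Theorem}
Merging and pruning come from Carbone, Honda and Yoshida~\cite{CHY12}. The
standard proof projects the choreography again after each step. Its
formalisation in~\cite{CMP23} proves soundness through five separate lemmas, and
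then shows that extra branches add no transitions. Mech~\cite{QPM26} mechanises
the theorem with general recursion and nondeterministic choice, and Samuelson et
al.~\cite{SZHC26} prove it for a functional language with forking. In our proof,
reducts are not projected at all until the final passage from
Theorem~\ref{thm:bisim} to Theorem~\ref{thm:epp}, and the harmlessness of extra
branches is a consequence.

\smallpar{Local views}
The closest work is~\cite{AMMQ26}, which already compares each process with the
choreography's local view of it and avoids syntactic pruning. That proof defines
a local transition system and shows that its aggregation is the usual semantics
(Theorem~3.2 there). It then shows, by stratifying bisimilarity, that a branching
preorder implies it (Theorem~4.12). Finally it places projections in that
preorder (Theorem~5.3), which involves the transitions of merged processes. Our
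Lemma~\ref{lem:hoist} corresponds to one direction of the first result. The
second becomes cancellation of a letter, and the third becomes monotonicity of
$W$. Placeholders and Lemma~\ref{lem:type} serve only for the spawning and
mobility that PC adds. A different, proof-theoretic account of projection is
given in~\cite{AMMP26}.

\smallpar{Multiparty Session Types}
Reading protocols as languages is an established idea for global
types~\cite{CDP12}. Majumdar et al.~\cite{MMSZ21} compare the language of a
projection with the global language restricted to one role, and Li et
al.~\cite{LSWZ23} split projection into erasure and determinisation. Our sums
follow the same idea. Carrying an inequality between global and local
descriptions through an execution is also the principle of
\emph{association}~\cite{MY26}. What we add is a word semantics that accounts for
continuations, spawning and connections, and is invariant under the structural
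rules of PC.

\smallpar{Other sources}
That local words are unaffected by commuting independent actions is basic in the
theory of Mazurkiewicz traces~\cite{DR95}. The operator $U$ plays the role of
complete developments in the $\lambda$-calculus~\cite{T95}. Placeholders resemble
the process variables of~\cite{KCM22}.

\smallpar{Asynchrony and extensions}
The asynchronous variant of the theorem and the two language extensions sketched
in~\cite{CM16} are separate results, which we have not treated.

\appendix
\section{Detailed proofs}\label{app}

\subsection{Properties of words}

Part (b) of the first lemma is not used for the bisimulation. It serves only to
recover the syntactic form of Theorem~\ref{thm:epp}.

\begin{lemma}[Merging]\label{lem:merge}
\begin{enumerate}
\item[(a)] If $\epp C_p$ is defined, then $W_p(C)\subseteq W(\epp C_p)$.
\item[(b)] If $C$ is flat, $B$ has no sums and $W_p(C)\subseteq W(B)$, then
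  $\epp C_p$ is defined and is a pruning of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The clauses for $W$ are monotone, so induction on the definition of merging
gives $W(B_1)\cup W(B_2)\subseteq W(B_1\sqcup B_2)$. Replacing a sum by a merge thus
loses no words.

(b) Move all continuations in $B$ inwards, which preserves its words. Now $B$ and
$E=\raw C_p$ are trees. In both, rename the placeholders $x_1,x_2,\ldots$ in order
of first occurrence along each branch. Then $W(E)\subseteq W(B)$ holds without
renaming. We show by induction on $E$ that its merges succeed and yield $B$ with
some labels deleted. If $E=\nil$, then $\varepsilon\in W(B)$, so $B=\nil$. If
$E=E_1+E_2$, both summands yield $B$ with some labels deleted. Their merge is then
defined, and keeps the labels kept by either. Otherwise, the first letters show
that $B$ begins with the same constructor as $E$, possibly with more labels, and
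the inclusion passes to corresponding subtrees.\qed
\end{proof}

\begin{lemma}[Invariance]\label{lem:inv}
\begin{enumerate}
\item[(a)] The relation $\sqsubseteq$ is a preorder that contains $\subseteq$.
\item[(b)] If $C\equiv C'$, then $W_r(C)=W_r(C')$. If $C\preceq C'$, then
  $W_r(C')\subseteq W_r(C)^*$ and $C\simeq C'$. Also, $W_r(UC)=UW_r(C)$.
\item[(c)] If $B\preceq B'$, then $W(B)\sqsubseteq W(B')$. Also,
  $UW(B)\subseteq W(UB)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The calls of a word can be unfolded in any order. (A call that is later cut
off by a $\m{child}$ letter may be unfolded arbitrarily.) In a word of $U(M^*)$,
every call of the original word of $M$ has been unfolded or cut off. Unfolding
these calls first shows that $U(M^*)\subseteq(UM)^*$. Hence $U^nL\subseteq M^*$ and
$U^mM\subseteq P^*$ imply $U^{n+m}L\subseteq(U^mM)^*\subseteq P^*$. For inclusion, take
$n=0$.

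(b) The definitions give the following, where $t_i$ is $e{:}i$ if $r=p$ and
$\varepsilon$ otherwise.
\begin{align*}
W_r(S;C)&=W_r(S;\nil)\sq W_r(C)\quad\text{unless $S$ is a start by $r$}\\
W_r(\start r{q^T};C)&=(\m{new}\,q^T)\,W_r(C)\cup(\m{child}\,q^T)\,W_q(C)\\
W_r(\cond{p.e}{C_1}{C_2})&=t_1W_r(C_1)\cup t_2W_r(C_2)
\end{align*}
By induction on $C$, we get $W_r(C)=\{\varepsilon\}$ if $r$ does not occur in $C$, and
$W_r(C\sq C')=W_r(C)\sq W_r(C')$. The latter uses that a name started in $C$ does
not occur in $C'$. It settles (Push), since $\sq$ distributes over unions.

Each of (Swap), (Lift) and (Cross) exchanges two statements or tests with
disjoint names. One of the two therefore mentions neither $r$ nor a process that
$r$ starts in the other. If it is a statement, it contributes nothing to the
equations above. If it is a test, it contributes a plain union, over which they
distribute. Either way, its position is irrelevant. Renaming a bound name only
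permutes placeholders. As the equations are compositional, $\equiv$ preserves
words.

Now let $C'$ arise by unfolding one call in $C$. The equations show that this
unfolds the corresponding letter, in all possible ways, in the words that contain
it, and changes no other word. Hence $W_r(C')\subseteq W_r(C)^*$ and
$UW_r(C)\subseteq W_r(C')^*$, and the claims on $\preceq$ follow by transitivity.
Unfolding all calls gives $W_r(UC)=UW_r(C)$.

(c) The same holds for behaviours, except that the letter is replaced by the
words of the merged body. By Lemma~\ref{lem:merge}(a), this can only give more
words.\qed
\end{proof}

\begin{lemma}[First letters]\label{lem:first}
Let $a$ be an action letter and $L\neq\emptyset$.
\begin{enumerate}
\item[(a)] Let $B$ have no sums. If $aL\sqsubseteq W(B)$, then $B\preceq B'$ for some
  $B'$ that emits $a$. If $\{\varepsilon\}\sqsubseteq W(B)$, then $B\preceq\nil$.
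\item[(b)] If $B$ emits $a$ and $aL\sqsubseteq W(B)$, then $L\sqsubseteq W(B/a)$, using
  only permutations that also fix the names in $a$. The same holds for
  $\subseteq$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) After an $\alpha$-conversion, some word of $B$ unfolds in $k$ steps to a word
that begins with $a$ (or to $\varepsilon$). We use induction on $k$. If $B$ does not
begin with a call, then it emits $a$ (or is $\nil$). Otherwise, one of the $k$ steps
unfolds that call, and we perform it first. By Lemma~\ref{lem:merge}(a), the
result is a word of the behaviour obtained by unfolding that call in $B$.

(b) We have $U^n(aL)=a\,U^nL$, and unfolding preserves a leading action letter. A
permutation that takes $aw$ into $W(B)^*$ thus takes $a$ to a letter emitted by
$B$. All these letters have the same names in the same positions, so the
permutation fixes $a$. By~\eqref{eq:head}, it takes $w$ into $W(B/a)^*$. For
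$\subseteq$, omit the unfoldings.\qed
\end{proof}

\begin{lemma}[Typing]\label{lem:type}
If $G\vdash C\triangleright G'$, then all words of $W_p(C)^*$ are safe for
$(p,G[p])$.
\end{lemma}
\begin{proof}
We prove that if $u\in W_p(C)^*$, $K\supseteq G[p]$, and $v$ is safe for
$(p,K\cup G'[p])$, then $u\sq v$ is safe for $(p,K)$. The lemma is the case
$v=\varepsilon$. We use induction on the number of unfoldings that produce $u$, and
then on the typing derivation. The case of $\nil$ is immediate. So is that of a
leading action or call without $p$, since it adds no edge at $p$.
\begin{itemize}
\item For $\eta;C_0$, we have $u=au_0$. As $G$ enables $\eta$, the letter $a$
  addresses only names in $G[p]$. If $a=\m{child}\,q^T$, then $u\sq v=au_0$ and
  $G_\eta[q]=\{p,q\}$, and we apply the induction hypothesis at $q$ with the empty
  word for $v$. Otherwise, $G_\eta[p]$ is $G[p]$ with any name that $a$ introduces,
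  and we apply it at $p$.
\item For $(\cond{s.e}{C_1}{C_2});C_0$, we have $u=t_iu_1\sq u_2$ with
  $u_1\in W_p(C_i)^*$ and $u_2\in W_p(C_0)^*$, where $t_i$ contains no names. By
  induction, $u_2\sq v$ is safe for $(p,K\cup(G_1\cap G_2)[p])$, hence for
  $(p,K\cup G_i[p])$. Now apply the induction hypothesis to $u_1$.
\item For $\call X{\tilde p};C_0$, either $u$ begins with the call and we are done,
  or $u=u_1\sq u_2$, where $u_1\in W_p(C_X[\tilde p/\tilde q])^*$ and
  $u_2\in W_p(C_0)^*$ need fewer unfoldings. By induction, $u_2\sq v$ is safe for
  $(p,K\cup(G'_X[\tilde p/\tilde q])[p])$. The arguments are distinct, so renaming
  the derivation of $G_X\vdash C_X\triangleright G''_X$ types the instantiated body.
  Since $G_X[\tilde p/\tilde q]\subseteq G$ and $G'_X\subseteq G''_X$, the induction
  hypothesis applies to $u_1$.\qed
\end{itemize}
\end{proof}

\begin{lemma}[Hoisting]\label{lem:hoist}
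Let $N$ implement $G,C,\sigma$ and be ready for $H$. If $W_s(C)\subseteq W(N(s))^*$
for every participant $s$ of $H$, then $C\equiv D$ for some flat $D$ that begins
with $H$.
\end{lemma}
\begin{proof}
By safety, the first letter of a word of $W_s(C)$ addresses only known names, and
permutations of placeholders fix these. The hypothesis therefore gives:
\begin{quote}
$(\dagger)$ for each participant $s$, every word of $W_s(C)$ begins with a letter
that $N(s)$ emits, except possibly for the name it introduces.
\end{quote}
Make $C$ flat. We show by induction on $C$ that $(\dagger)$ implies the conclusion.
As the words are nonempty, $C\neq\nil$. So the root $J$ of $C$ is an action or a call
with one subtree, or a test with two.

Suppose that $J$ mentions a participant $s$. By $(\dagger)$, it is not a call. Its
letter at $s$ identifies its leader: this is $p$ for the letters $p?f$, $p?r$ and
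$p\&l$, and $s$ itself for all others. Thus $J$ and $H$ have the same leader. The
letter at the leader determines a head, except for the function of a
communication, which the letter at the receiver determines. Hence $J=H$, after
renaming the bound name if it is a start.

Suppose that $J$ mentions no participant. Then each subtree inherits $(\dagger)$,
and by induction is congruent to a flat one that begins with $H$. One use of
(Swap), (Lift) or (Cross) exchanges $J$ and $H$.\qed
\end{proof}

\subsection{EndPoint Projection}

\begin{proof}[Theorem~\ref{thm:bisim}]
The first claim follows from Lemmas~\ref{lem:merge}(a) and~\ref{lem:type}. For the
second, let $N$ implement $G,C,\sigma$. By Lemma~\ref{lem:inv}, this remains true
when $C$ or $N$ is rewritten by $\preceq$. It therefore suffices to match a basic
step, with head $H$ say. We first arrange that $C$ begins with $H$ and $N$ is ready
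for $H$.
\begin{itemize}
\item If the step is by $C$, apply Lemma~\ref{lem:first}(a) to each participant
  $s$, with a letter emitted by $\raw C_s$. This makes $N$ ready for $H$.
\item If the step is by $N$, replace $C$ by $U^nC$, with $n$ so large that
  $W_s(U^nC)=U^nW_s(C)\subseteq W(N(s))^*$ for every participant $s$. Then apply
  Lemma~\ref{lem:hoist}.
\end{itemize}
If $H$ is an action, the leader's letter addresses all other participants, so $G$
enables $H$ by safety. Both sides evaluate the same expressions on the same values.
Hence both can take the basic step, to $C'$ and $N'$ say, and they agree on the new
graph $G'$, on the new values, and on the outcome of a test.

For a process that is neither a participant nor new, the words and the known
names do not change. For a participant $s$, let $a$ be the letter that it performs.
Then
\begin{equation}\label{eq:step}
W_s(C')=W(\raw C_s/a)\qquad\text{and}\qquad N'(s)=N(s)/a\,.
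\end{equation}
For a process $s$ started by $p$, the same equations hold with $p$ in place of $s$ on
the right-hand sides and $a=\m{child}\,s^T$. Every name in $G'[s]$ occurs in $a$ or
was known to the process emitting $a$. So~\eqref{eq:head} and
Lemma~\ref{lem:first}(b) give $W_s(C')\sqsubseteq W(N'(s))$ with respect to $G'$.
Finally, if $w\in W_s(C')^*$, then $aw$ was safe before the step. By definition,
this makes $w$ safe for $(s,G'[s])$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:epp}]
Let $N_0=\epp{C,\sigma}$. In both cases, Theorem~\ref{thm:bisim} provides reductions
$G,C,\sigma\to G',C',\sigma'$ and $N_0\to N$ with the same head $H$, such that $N$
implements $G',C',\sigma'$. It suffices to find a reduct $G',C'',\sigma'$ of
$G,C,\sigma$ with $\epp{C'',\sigma'}\prec N$ and $C''\simeq C'$. This $C''$ is then also
the witness for soundness.

The reduction $N_0\to N$ unfolds finitely many calls, and we can unfold all of them
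in advance. So for large $n$ the network $U^nN_0$, suitably $\alpha$-converted, is
ready for $H$, and its basic step leads to some $N_1$ with $N\preceq N_1$. By
Lemmas~\ref{lem:merge}(a) and~\ref{lem:inv}, for all $p$,
\[W_p(U^nC)=U^nW_p(C)\subseteq U^nW(N_0(p))\subseteq W(U^nN_0(p))\,.\]
Lemma~\ref{lem:hoist} gives a flat $D\equiv U^nC$ that begins with $H$, and $D$ has
the same words as $U^nC$. Let $C''$ be the result of its basic step, which is again
flat. By~\eqref{eq:step} and Lemma~\ref{lem:first}(b) for $\subseteq$, we have
$W_p(C'')\subseteq W(N_1(p))$ for all $p$. By Lemma~\ref{lem:merge}(b), $C''$ is
projectable and $\epp{C'',\sigma'}\prec N$.

The reduction to $C'$ has the form $C\preceq D'\to D''\preceq C'$, where $D'$ begins
with $H$. By Lemma~\ref{lem:inv}, $D\simeq C\simeq D'$. Cancelling first letters,
by~\eqref{eq:step} and Lemma~\ref{lem:first}(b), gives $C''\simeq D''\simeq C'$.

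Lastly, $W_p(C')\sqsubseteq W_p(C'')\subseteq W(\epp{C''}_p)$. So $\epp{C'',\sigma'}$
implements $G',C',\sigma'$, as does $N$. Both are bisimilar to it by
Theorem~\ref{thm:bisim}. They also implement $G',C'',\sigma'$, whose words are safe
because it is a reduct of $G,C,\sigma$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:df}]
By Theorem~\ref{thm:bisim}, $N$ implements some $G',C',\sigma'$ reachable from
$G,C,\sigma$. No procedure body begins with a call, so after unfolding we may assume
that $C'$ is $\nil$ or begins with a head. In the first case, $N\preceq\nil$ by
Lemma~\ref{lem:first}(a). In the second, safety provides the required connections.
Evaluation also succeeds. Indeed, the data-type premises of~\cite{CM16} say that
each communication takes values of the types of $p$ and $q$ to a value of the type
of $q$, and that each guard is Boolean. These are properties of single statements,
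unaffected by reordering and by passing arguments of the declared types, and they
keep the state well typed. As in~\cite{CM16}, well-typed evaluation is assumed to
terminate. So $C'$ reduces, and by Theorem~\ref{thm:bisim} so does $N$.\qed
\end{proof}

\end{document}
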